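\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\title{Harmless irrationality in Bayesian Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
A rational receiver never loses from being persuaded. We ask when this remains true in the regularized model of Duboscq and de Gournay, in which a divergence of weight $\eps$ pulls the receiver toward a fixed strategy. We prove that it holds exactly when the receiver behaves like another regularized receiver whose rationality $1/\eps$ is multiplied by a uniform random variable. For smooth $f$-divergences we give an explicit test. The Kullback--Leibler divergence fails it, and the reverse Kullback--Leibler divergence is, after normalization, the smallest one that passes. If $\eps$ is a private type, the Kullback--Leibler model is harmless on average if and only if $1/\eps$ has a nonincreasing density, and this criterion extends to all power divergences up to $\chi^2$. The protection has a price: a harmless regularization cannot approximate the sender's value at a uniform rate better than $\sqrt\eps$, and this rate is attained.
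\end{abstract}
\newpage
\tableofcontents

\section{Introduction}

In the Bayesian Persuasion model of Kamenica and Gentzkow \cite{KG}, a sender commits to a signal and a receiver acts on what he learns from it. The sender may keep all the benefit of this information, but she cannot do him harm. Whatever her motives, he is at least as well off as if she had stayed silent \cite{Blackwell}.

This guarantee depends on the receiver's rationality. For mistakes in the \emph{updating of beliefs}, its scope is well understood. Morris and Shin \cite{MS} characterize when some information is better than none, and Whitmeyer \cite{Whitmeyer} shows that, among systematic distortions of the posterior, only Bayes' rule strictly respects Blackwell's order. Less is known for mistakes in the \emph{choice of action}. Persuasion of a logit receiver \cite{MP} with two actions is studied in \cite{FHT,FHTW}. The closest result to ours is due to Feng, Ho, Tang and Wei \cite[Section EC.3.2]{FHTW}, who give a condition under which a more revealing censorship signal benefits such a receiver, and an example in which further disclosure hurts him. It is also known that a fixed decision rule respects Blackwell's order exactly when its payoff is convex in the posterior \cite{Whitmeyer,IR}. To our knowledge, the models of noisy choice that have this property have not been determined.

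Duboscq and de Gournay \cite{DG} regularize the persuasion problem by subtracting from the receiver's objective $\eps$ times a divergence from an ``irrational strategy'' $\lambda$. This is a perturbed utility model \cite{HS,FIS}. They leave the divergence free, use the Kullback--Leibler (KL) divergence in practice, and study the sender's value as $\eps\to0$. In this work, we look at the same model from the other side: \emph{for which divergences can persuasion never hurt the receiver?} We call these divergences harmless. We characterize them among all convex penalties, among smooth $f$-divergences, and among power divergences up to $\chi^2$ with a privately known $\eps$. We then determine the best rate of convergence that a harmless regularization can have.

Section \ref{sec:setting} sets up the model. Section \ref{sec:results} states the three characterizations (Theorems \ref{thm:rep}, \ref{thm:f} and \ref{thm:types}) and the rate (Theorem \ref{thm:rate}), and discusses which harmless rule to use when there are many actions. Section \ref{sec:examples} applies these results to the usual models and computes the largest loss that a sender can inflict on a logit receiver. The proofs are in Section \ref{sec:proofs}.

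\section{Setting of the problem}\label{sec:setting}

\subsection{Notations and preliminaries}

The sets of states $\mathcal S$ and of actions $\A$ are finite, with $A=|\A|\ge2$. We write $\mathsf P(\mathcal E)$ for the probability measures on $\mathcal E$, $\Delta=\mathsf P(\A)$, and $(e_a)$ for the canonical basis of $\mathbb R^\A$. The letter $V$ always denotes a uniform variable on $(0,1)$, independent of the other variables in the same formula.

A \emph{penalty} is a lower semicontinuous convex function $R:\Delta\to[0,\infty]$ with $\min R=0$. For $x\in\mathbb R^\A$, let
\begin{equation}\label{eq:U}
U_R(x)=\max_{q\in\Delta}\;x\cdot q-R(q).
\end{equation}
The function $U_R$ is convex, $1$-Lipschitz for $|\cdot|_\infty$, and zero at $0$. The set of maximizers is $\partial U_R(x)$, and $\theta_R(x)$ denotes a Borel selection from it. We call $R$ \emph{regular} if the maximizer is always unique, as happens when $R$ is strictly convex on its domain. Then $\theta_R=\nabla U_R$ is continuous. Conversely, a differentiable convex function $U$ with $U(0)=0$ and $\nabla U\in\Delta$ equals $U_R$ for the regular penalty $R=U^*$. These facts are standard Fenchel duality \cite{Rockafellar}.

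We also use Khinchine's theorem \cite[Section V.9]{Feller}: a positive random variable has a nonincreasing density on $(0,\infty)$ if and only if it has the law of $ZV$ for some positive random variable $Z$.

\subsection{The receiver's problem}\label{sec:receiver}

We consider one receiver. In \cite{DG} a receiver's utility does not depend on the actions of the others, so the question can be asked of each separately. At the posterior $\nu\in\mathsf P(\mathcal S)$, action $a$ yields
\[
x_a(\nu)=\sum_s u(s,a)\nu(s).
\]
Given a regular penalty $R$ and $\eps>0$, the receiver maximizes $x(\nu)\cdot q-\eps R(q)$, and so plays $\theta_R(x(\nu)/\eps)$. The model of \cite{DG} is the case $R=\vartheta(\cdot,\lambda)$, where $\vartheta$ is a divergence and $\lambda=\theta_R(0)$ has full support. Set
\[
G_R(x)=x\cdot\theta_R(x),\qquad \Reg_R(x)=\max_a x_a-G_R(x)\ge0 .
\]
The receiver's expected utility at $\nu$ is $\eps G_R(x(\nu)/\eps)$. The penalty describes a bias, so we do not count it in his welfare. If it were a real cost, his welfare would be the convex function $\eps U_R(x(\nu)/\eps)$, and no signal could hurt him.

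The receiver's rationality may also be a private type. If $1/\eps$ is multiplied by a random variable $\beta\in(0,\infty)$, independent of the state, then the expected utilities of both agents depend only on the average response
\begin{equation}\label{eq:avg}
\E\,\theta_R(\beta x)=\nabla\,\E\big[U_R(\beta x)/\beta\big].
\end{equation}
This is again the response of a regular penalty, which we denote by $R^{\beta}$.

\subsection{The sender's problem and harmless penalties}

A signal is identified with the law $\tau$ of the posterior, which can be any law whose mean is the prior $\mu$ \cite{KG}. A sender with utility $v$ solves
\[
\hat W^\eps(\mu)=\max_\tau\int W^\eps d\tau,\qquad
W^\eps(\nu)=\sum_{s,a}v(s,a)\,\nu(s)\,\theta_R(x(\nu)/\eps)_a .
\]
We write $W$ and $\hat W$ for the same quantities with a rational receiver who breaks ties in her favor.

\begin{definition}
A regular penalty $R$ is \emph{harmless} if, for all $\mathcal S,\mu,u,v$ and $\eps$, every optimal signal $\tau$ satisfies
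\[
\int G_R(x(\nu)/\eps)\,d\tau(\nu)\ \ge\ G_R(x(\mu)/\eps).
\]
\end{definition}

For $R^\beta$, this is a guarantee on average over the types.

\section{Main results}\label{sec:results}

\subsection{On general penalties}

We start from the convexity criterion of \cite{Whitmeyer,IR}. The next lemma shows that convexity is still necessary if we consider only optimal signals, and only senders who do not care about the state.

\begin{lemma}\label{lem:convex}
A regular penalty $R$ is harmless if and only if $G_R$ is convex. If $G_R$ is not convex, there is a problem with two states and a state-independent $v$ in which every optimal signal leaves the receiver strictly worse off than silence.
\end{lemma}

In particular, a receiver with a harmless penalty weakly prefers any signal to its garblings. The first theorem describes all such receivers, in a form parallel to Khinchine's theorem.

\begin{theorem}\label{thm:rep}
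A regular penalty $R$ is harmless if and only if there is a penalty $Q$, not necessarily regular, such that
\begin{equation}\label{eq:rep}
\theta_R(x)=\int_0^1\theta_Q(tx)\,dt\qquad\text{for all }x\in\mathbb R^\A .
\end{equation}
In that case $Q$ is unique and $G_R=U_Q$.
\end{theorem}

Thus every regular penalty $Q$ can be repaired, since $Q^V$ is harmless. On the other hand, harmless penalties are never bounded when $\theta_R(0)$ has full support.

\begin{corollary}\label{cor:barrier}
Let $R$ be harmless. Then $t\mapsto\Reg_R(tx)$ is nondecreasing on $[0,\infty)$ for every $x$. If $\theta_R(0)$ has full support, then for every action $a$ there is $c_a>0$ such that
\[
\theta_R(-te_a)_a\ge \frac{c_a}{t}\quad(t\ge1),\qquad\quad R(q)\ge c_a\log\frac1{q_a}-1\quad(q\in\Delta).
\]
\end{corollary}

\subsection{On $f$-divergences}

Let $f\in C^3(0,\infty)$ satisfy $f''>0$ and $f(1)=f'(1)=0$, and let $f(0)=f(0^+)$. Its divergence is
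\[
\vartheta_f(q,\lambda)=\sum_a\lambda_af(q_a/\lambda_a).
\]
We call $f$ harmless if $\vartheta_f(\cdot,\lambda)$ is harmless for every $\A$ and every $\lambda$ of full support. Define
\[
b=\lim_{r\to\infty}f'(r)\in(0,\infty],\qquad
c_f=\inf_Z\frac{\E[f'(Z)/f''(Z)]}{\E[1/f''(Z)]}\in[-\infty,0],
\]
where $Z$ ranges over the positive, finitely valued random variables of mean $1$.

\begin{theorem}\label{thm:f}
The function $f$ is harmless if and only if both of the following hold:
\begin{enumerate}
\item[(i)] $b<\infty$, and $h=1/(b-f')$ is convex on $(0,\infty)$ with $h(0^+)=0$;
\item[(ii)] $(f'(r)-c_f)f'''(r)\le2f''(r)^2$ at every $r$ where $f'''(r)>0$.
\end{enumerate}
In particular, if $f'$ is concave, then $f$ is harmless if and only if (i) holds.
\end{theorem}

The reverse KL divergence $\sum_a\lambda_a\log(\lambda_a/q_a)$ has $f(r)=r-1-\log r$ and $h(r)=r$. It is the extreme case of (i).

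\begin{corollary}\label{cor:min}
The reverse KL divergence is harmless, and every harmless $f$ satisfies
\[
\vartheta_f(q,\lambda)\ge b\sum_a\lambda_a\log(\lambda_a/q_a).
\]
\end{corollary}

\subsection{On private types}

A divergence that fails Theorem \ref{thm:f} may still be harmless on average if the sender is uncertain about $\eps$. We determine exactly which uncertainty is needed for the power divergences, defined by $f_\alpha''(r)=r^{\alpha-2}$. The values $\alpha=0,\frac12,1,2$ give, up to constant factors, the reverse KL, squared Hellinger, KL and $\chi^2$ divergences.

\begin{theorem}\label{thm:types}
Let $\alpha\le2$ and let $\beta$ be any random variable in $(0,\infty)$. The following are equivalent:
\begin{enumerate}
\item[(i)] for every $\A$ and every $\lambda$ of full support, $R^\beta$ is harmless, where $R=\vartheta_{f_\alpha}(\cdot,\lambda)$;
\item[(ii)] the same holds for $A=2$;
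\item[(iii)] $\beta V^{1-\alpha}$ has a nonincreasing density on $(0,\infty)$.
\end{enumerate}
In particular, the KL model is harmless if and only if the rationality $\beta$ has a nonincreasing density.
\end{theorem}

The case $\alpha=1$ concerns logit choice with a random precision, which is used in \cite{RPC} and axiomatized in \cite{SSTW}. The theorem identifies the laws of a positive precision for which this model respects Blackwell's order.

\subsection{On the convergence}

By Corollary \ref{cor:barrier}, the mistakes of a harmless receiver disappear slowly as his incentives grow. The sender must therefore leave him a wide margin, which slows the convergence as $\eps\to0$.

This already happens for the judge and prosecutor of \cite{KG,DG}. There are two states and two actions, $u(s_i,a_j)=\mathbf 1_{i=j}$ and $v(s,a)=\mathbf 1_{a=a_2}$. If $m=\mu(s_2)\le\frac12$, then $\hat W(\mu)=2m$. Let $p(t)=\theta_R(0,t)_2$ be the probability of conviction when its scaled advantage is $t$.

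\begin{theorem}\label{thm:rate}
Let $R$ be harmless and finite on the relative interior of $\Delta$, and let $\theta_R(0)$ have full support. Then $\rho=\lim_{t\to\infty}t(1-p(t))$ exists in $(0,\infty]$, and in the judge and prosecutor problem
\[
\lim_{\eps\to0}\frac{\hat W(\mu)-\hat W^\eps(\mu)}{\sqrt\eps}=4m\sqrt\rho
\]
for $m=\frac12$. The same holds for every $m\in(0,\frac12]$ if $p(-t)=o(t^{-1/2})$ as $t\to\infty$. In all cases, there is $c>0$ such that $\sup_\mu|\hat W^\eps(\mu)-\hat W(\mu)|\ge c\sqrt\eps$ for small $\eps$.
\end{theorem}

The exponent $\frac12$ is attained, in general problems, by every rule with bounded regret. This is essentially the bound of Lin and Chen \cite{LC} for approximately best-responding agents, and we include a short proof under Assumption 1 of \cite{DG}. Lin and Chen also show that the square root is needed against an adversarially chosen response. Theorem \ref{thm:rate} shows that it is needed against every harmless one.

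\begin{proposition}\label{prop:upper}
Let $R$ be regular with $\bar\rho=\sup\Reg_R<\infty$, and let $\mu$ have full support. Assume that at every belief, some sender-preferred best response is the unique best response at some (possibly different) belief. Then there is $C$ such that
\[
-C\eps\le\hat W(\mu)-\hat W^\eps(\mu)\le C\sqrt\eps\qquad(0<\eps\le1).
\]
\end{proposition}

\begin{remark}
The convergence proof in \cite[Lemma 5]{DG} uses the finiteness of $\vartheta(\delta_a,\lambda)$. By Corollary \ref{cor:barrier}, no harmless divergence has this property.
\end{remark}

\subsection{Numerical considerations}

Two harmless rules have simple formulas. The first is the response of the reverse KL divergence, familiar from policy optimization \cite{Grill}:
\begin{equation}\label{eq:rkl}
\theta(x)_a=\frac{\lambda_a}{K(x)-x_a},\qquad G(x)=K(x)-1,
\end{equation}
where $K(x)>\max_ax_a$ makes the coordinates sum to $1$. The second is the \emph{averaged logit} rule, obtained by taking for $Q$ in \eqref{eq:rep} the KL divergence:
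\begin{equation}\label{eq:avglogit}
\theta(x)_a=\int_0^1\frac{\lambda_ae^{tx_a}}{\sum_{a'}\lambda_{a'}e^{tx_{a'}}}\,dt,\qquad G(x)=\log\sum_a\lambda_ae^{x_a}.
\end{equation}
The formula for $G$ is the classical thermodynamic integration identity, and for uniform $\lambda$ this $G$ is the ``mellowmax'' operator of \cite{AL}. The regrets of the two rules are at most $1$ and $\log(1/\min_a\lambda_a)$ respectively, so Proposition \ref{prop:upper} applies to both.

For gradient methods one wants both a small regret and a small Lipschitz constant $\Lambda$ of $\theta_R$, from $\ell^\infty$ to $\ell^1$. The product $\bar\rho\Lambda$ is unchanged when the penalty is multiplied by $\eps$. By this measure, the averaged logit rule is much better than any harmless $f$-divergence when there are many actions.

\begin{proposition}\label{prop:dim}
Let $A\ge4$ and let $\lambda$ be uniform. For every harmless $f$, the penalty $\vartheta_f(\cdot,\lambda)$ has $\bar\rho\Lambda\ge(A-1)/8$. The rule \eqref{eq:avglogit} has $\bar\rho\Lambda\le\frac12\log A$.
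\end{proposition}

\section{Examples}\label{sec:examples}

\subsection{The usual divergences}

All the divergences below have a concave $f'$, so only condition (i) of Theorem \ref{thm:f} matters.
\begin{center}
\begin{tabular}{lll}
Divergence & $h(r)$, up to a factor & Harmless\\ \hline
KL, Jeffreys, Pearson $\chi^2$ & undefined ($b=\infty$) & no\\
Squared Hellinger & $\sqrt r$ & no\\
Jensen--Shannon & $1/\log(1+1/r)$ & no\\
Reverse KL & $r$ & yes\\
Neyman $\chi^2$ & $r^2$ & yes\\
Power $f_\alpha$, $\alpha<1$ & $r^{1-\alpha}$ & iff $\alpha\le0$
\end{tabular}
\end{center}
The Jeffreys divergence, which is the sum of the two KL divergences, shows that logarithmic growth of the penalty at the boundary is not sufficient.

\subsection{Random rationality and random utility}\label{sec:frechet}

By Theorem \ref{thm:types}, the KL model is harmless if $\beta$ is exponential or uniform on an interval $(0,\beta_0)$. It is not harmless if $\beta$ is lognormal or takes finitely many values.

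Consider next a receiver who maximizes $x_a+\xi_a$, where the errors $\xi_a$ do not enter his welfare. If $\xi$ has a density, his response is the gradient of
\[
U(x)=\E\big[\max_a(x_a+\xi_a)-\max_a\xi_a\big].
\]
If $\xi$ is integrable, then $U(x)-\max_ax_a$ is bounded below, so the penalty $U^*$ is bounded. By Corollary \ref{cor:barrier}, no such model is harmless if it gives every action a positive probability at $x=0$. This includes probit. In contrast, independent Fr\'echet errors of tail index $\gamma$ are harmless for all action sets and scale parameters if and only if $\gamma\le1$. This is a special case of Theorem \ref{thm:types}, as shown in Section \ref{sec:frechetproof}.

\subsection{How much a logit receiver can lose}

\begin{proposition}\label{prop:logit}
Let $R$ be the KL divergence from $\lambda$, let $\lambda_*=\min_a\lambda_a$, and let $\omega>0$ solve $\omega e^{\omega+1}=(1-\lambda_*)/\lambda_*$. The supremum, over all problems and optimal signals, of the receiver's loss relative to silence is $\eps\omega$. It is approached with two states and a state-independent $v$.
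\end{proposition}

The proof shows that $\omega=\sup\Reg_R$, so a sender can inflict the receiver's entire worst-case regret. For uniform $\lambda$, we have $\omega\sim\log A$.

\subsection{The judge and prosecutor}

Take $m=0.3$ and $\lambda=(\frac12,\frac12)$, as in \cite{DG}. The rule \eqref{eq:rkl} has $\rho=\frac12$ and the rule \eqref{eq:avglogit} has $\rho=\log2$. Both have $p(-t)=O(1/t)$. By Theorem \ref{thm:rate}, the prosecutor's loss is equivalent to $1.2\sqrt{\eps/2}$ and to $1.2\sqrt{\eps\log2}$ respectively. With the KL divergence, the posteriors $\nu(s_2)=0$ and $\nu(s_2)=\frac12+\frac\eps2\log\frac1\eps$ limit her loss to $O(\eps\log\frac1\eps)$.

\section{Conclusion}

The choice of divergence decides whether the regularized model keeps the basic welfare guarantee of Bayesian Persuasion. The guarantee survives exactly for uniform scale mixtures of regularized responses. The KL divergence is not of this form, but reversing its arguments or drawing the rationality from a nonincreasing density restores the guarantee. For approximating the rational problem, KL keeps an advantage, since no harmless regularization converges uniformly faster than $\sqrt\eps$. For studying the receiver's welfare, one should keep in mind that with KL even truthful, correctly interpreted information can hurt him.

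\section{Proofs}\label{sec:proofs}

We drop the subscript $R$ when there is no ambiguity. Since $\eps$ can be absorbed into $u$, we take $\eps=1$ except in the proofs of Theorem \ref{thm:rate} and Proposition \ref{prop:upper}.

\subsection{Proof of Lemma \ref{lem:convex}}

If $G$ is convex, then $R$ is harmless by Jensen's inequality.

Suppose that $G$ is not convex. There is a segment $x^t=(1-t)x^0+tx^1$, $t\in[0,1]$, on which the continuous function $\phi(t)=G(x^t)$ somewhere exceeds its chord $l(t)$. For small $\delta>0$, the function $\phi(t)-l(t)-\delta t(1-t)$ has a positive maximum, attained at some $t_0\in(0,1)$. Hence, for some constant $c$,
\[
\phi(t)\le\phi(t_0)+c(t-t_0)-\delta(t-t_0)^2\qquad(0\le t\le1).
\]
Take two states with payoff vectors $x^0$ and $x^1$, and give the second one prior probability $t_0$. A signal is a random posterior $T\in[0,1]$ of mean $t_0$. If $T$ is not constant, then $\E\phi(T)<\phi(t_0)$. Thus every informative signal strictly hurts the receiver.

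Let $v(s,a)=-x^{t_0}_a$. Since $\theta=\nabla U$ is a monotone map, the sender's payoff at the posterior $t$ is
\[
-x^{t_0}\cdot\theta(x^t)=-\phi(t)+(x^t-x^{t_0})\cdot\theta(x^t)\ge-\phi(t)+(x^t-x^{t_0})\cdot\theta(x^{t_0}).
\]
The last term has mean zero under any signal. An informative signal therefore gives her at least $-\E\phi(T)$, which exceeds her payoff $-\phi(t_0)$ under silence. So every optimal signal is informative. \qed

\subsection{Proof of Theorem \ref{thm:rep}}

Suppose that \eqref{eq:rep} holds. The number $x\cdot\theta_Q(tx)$ is a subgradient at $t$ of the convex function $t\mapsto U_Q(tx)$. Integrating over $[0,1]$ gives $G_R(x)=U_Q(x)$. Thus $G_R$ is convex, $R$ is harmless, and $Q=G_R^*$ is unique.

Conversely, suppose that $G=G_R$ is convex, and let $Q=G^*$. Since $G(x)\le\max_ax_a$, the function $Q$ is infinite outside $\Delta$. Since $G$ is finite and $G(0)=0$, we have $\min Q=0$. So $Q$ is a penalty and $G=U_Q$. In particular, $G$ is $1$-Lipschitz. From $\frac d{dt}U_R(tx)=G(tx)/t$, we obtain
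\[
U_R(x)=\int_0^1G(tx)\,\frac{dt}t .
\]
For a direction $d$, the quotients $(G(tx+std)-G(tx))/(st)$ are bounded by $|d|_\infty$. As $s\downarrow0$, they converge to the one-sided derivative $G'(tx;d)$. By dominated convergence,
\begin{equation}\label{eq:dir}
\theta_R(x)\cdot d=\int_0^1G'(tx;d)\,dt .
\end{equation}
Adding \eqref{eq:dir} for $d=e_a$ and $d=-e_a$ shows that the nonnegative function $G'(tx;e_a)+G'(tx;-e_a)$ vanishes for almost every $t$. For such $t$, every subgradient of $G$ at $tx$ has $a$-th coordinate $G'(tx;e_a)$. This applies to $\theta_Q(tx)$, and \eqref{eq:dir} with $d=e_a$ becomes \eqref{eq:rep}. \qed

\subsection{Proof of Corollary \ref{cor:barrier}}

The function $t\mapsto\Reg(tx)=t\max_ax_a-G(tx)$ is concave and nonnegative on $[0,\infty)$, hence nondecreasing. For $x=-e_a$ it equals $t\,\theta(-te_a)_a$, which is positive for small $t>0$ by continuity. Thus $c_a=\Reg(-e_a)$ is positive and the first bound follows.

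Integrating that bound gives $U(-te_a)\le-c_a\log t$ for $t\ge1$. By \eqref{eq:U},
\[
R(q)\ge-tq_a+c_a\log t .
\]
Take $t=1/q_a$, or let $t\to\infty$ if $q_a=0$. \qed

\subsection{Proof of Theorem \ref{thm:f}}

If $f'(0^+)>-\infty$, then (i) fails. Moreover $\vartheta_f(\cdot,\lambda)$ is then bounded, so $f$ is not harmless by Corollary \ref{cor:barrier}. We may therefore assume that $f'(0^+)=-\infty$. The inverse $g:(-\infty,b)\to(0,\infty)$ of $f'$ is a $C^2$ increasing bijection, and at $r=g(y)$,
\[
g'(y)=1/f''(r),\qquad g''(y)=-f'''(r)/f''(r)^3 .
\]
Let $\mathcal C\subset(-\infty,b)$ be the set of ratios whose infimum defines $c_f$. For $c\in\mathbb R$, set $\varphi_c(y)=(y-c)g(y)$.

\subsubsection{The Hessian of $G$}

The first-order conditions in \eqref{eq:U} give $\theta(x)_a=\lambda_ag(y_a)$ with $y_a=x_a-\kappa(x)$, where $\kappa(x)$ is the unique solution of $\sum_a\lambda_ag(y_a)=1$. The function $\kappa$ is $C^2$ by the implicit function theorem. For any constant $c$,
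\[
G(x)=\kappa(x)+c+\sum_a\lambda_a\varphi_c(y_a).
\]
Let dots denote derivatives along $s\mapsto x+sd$ at $s=0$. Since $\dot y_a=d_a-\dot\kappa$ and $\ddot y_a=-\ddot\kappa$,
\[
\ddot G=\ddot\kappa\Big(1-\sum_a\lambda_a\varphi_c'(y_a)\Big)+\sum_a\lambda_a\varphi_c''(y_a)(d_a-\dot\kappa)^2 .
\]
We have $\varphi_c'=g+(y-c)g'$, so the first term vanishes for the choice
\[
c=c(x)=\frac{\sum_a\lambda_ay_ag'(y_a)}{\sum_a\lambda_ag'(y_a)} .
\]
We conclude that
\begin{equation}\label{eq:hess}
\ddot G=\sum_a\lambda_a\,\varphi_{c(x)}''(y_a)\,(d_a-\dot\kappa)^2,\qquad
\dot\kappa=\frac{\sum_a\lambda_ag'(y_a)d_a}{\sum_a\lambda_ag'(y_a)} .
\end{equation}
Letting $Z$ equal $g(y_a)$ with probability $\lambda_a$ shows that $c(x)\in\mathcal C$. Conversely, every element of $\mathcal C$ equals $c(x)$ for some $(\A,\lambda,x)$ with $\kappa(x)=0$.

\subsubsection{$f$ is harmless if and only if $\varphi_c$ is convex for all $c\in\mathcal C$}

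Sufficiency follows from \eqref{eq:hess} and Lemma \ref{lem:convex}.

For necessity, suppose that $\varphi_c''(y^*)<0$, where $c=c(x)$ for some $(\A,\lambda,x)$ with $\kappa(x)=0$. Add two actions, each of payoff $y^*$ and weight $\eta$, and multiply the other weights by $1-2\eta$. Let $\kappa_\eta$ and $c_\eta$ be the new values of $\kappa$ and $c$. The equation defining $\kappa_\eta$ is continuous in $\eta$ and strictly monotone in $\kappa$. Hence $\kappa_\eta\to0$ and $c_\eta\to c$ as $\eta\to0$.

Let $d$ equal $1$ and $-1$ on the two new actions and $0$ elsewhere. Then $\dot\kappa=0$, and \eqref{eq:hess} gives
\[
\ddot G=2\eta\,\varphi_{c_\eta}''(y^*-\kappa_\eta),
\]
which is negative for small $\eta$.

\subsubsection{The endpoints of $\mathcal C$}

We claim that $\sup\mathcal C=b$. Fix $y\in(0,b)$, so that $g(y)>1$. Since $g'$ is integrable at $-\infty$, there are $y_n\to-\infty$ with $y_ng'(y_n)\to0$. Let $Z_n$ have mean $1$ and take the values $g(y)$ and $g(y_n)$. The probability $\pi_n$ of the first value tends to $1/g(y)>0$. The corresponding element of $\mathcal C$ is
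\[
\frac{\pi_nyg'(y)+(1-\pi_n)y_ng'(y_n)}{\pi_ng'(y)+(1-\pi_n)g'(y_n)}\longrightarrow y,
\]
which proves the claim.

Now $\varphi_c''=2g'+(y-c)g''$ is affine in $c$. If $b=\infty$ and $f$ were harmless, letting $c\to\infty$ would give $g''\le0$ on $\mathbb R$. This is impossible for a positive, strictly increasing function. So we may assume $b<\infty$.

In that case, $\varphi_c''\ge0$ for all $c\in\mathcal C$ if and only if $\varphi_b''\ge0$ everywhere and $2g'+(y-c_f)g''\ge0$ wherever $g''<0$. The second condition is (ii). For the first, note that at $r=g(y)$,
\[
\frac1{h'(r)}=(b-y)^2g'(y),\qquad \frac d{dy}\big[(b-y)^2g'(y)\big]=-(b-y)\varphi_b''(y).
\]
Thus $\varphi_b''\ge0$ if and only if $h'$ is nondecreasing. Since $h(0^+)=0$, this is (i). \qed

\subsection{Proof of Corollary \ref{cor:min}}

For the reverse KL divergence, $f'(r)=1-1/r$ is concave and $h(r)=r$, so Theorem \ref{thm:f} applies. For any harmless $f$, the ratio $h(r)/r$ is nondecreasing and $h(1)=1/b$. Hence
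\begin{equation}\label{eq:h}
h(r)\le r/b\quad(r\le1),\qquad h(r)\ge r/b\quad(r\ge1).
\end{equation}
So $f'=b-1/h$ is at most $b(1-1/r)$ for $r\le1$ and at least $b(1-1/r)$ for $r\ge1$. Integrating from $1$ gives $f(r)\ge b(r-1-\log r)$. \qed

\subsection{Proof of Theorem \ref{thm:types}}

Write $B=\beta V^{1-\alpha}$ and $\bar G=G_{R^\beta}$. It is clear that (i) implies (ii).

\subsubsection{A power response is a scale mixture}

We construct a convex function $K$ such that, for every $x$,
\begin{equation}\label{eq:mix}
\theta_R(x)=\E\,\nabla K(V^{1-\alpha}x).
\end{equation}
For $\alpha=1$, take $K(x)=\log\sum_a\lambda_ae^{x_a}$.

For $\alpha\neq1$, let $\psi(z)=((\alpha-1)z)^{1/(\alpha-1)}$ where $(\alpha-1)z>0$. Elsewhere, set $\psi=+\infty$ if $\alpha<1$ and $\psi=0$ if $\alpha>1$. The function $\psi$ is nondecreasing, and it is convex because $\alpha\le2$. For each $w>0$, there is a unique $k_w=k_w(x)$ such that
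\[
\sum_a\lambda_a\psi(x_a-k_w)=w .
\]
Let $K=k_1$. Its epigraph is the convex set $\{(x,k):\sum_a\lambda_a\psi(x_a-k)\le1\}$, so $K$ is convex. Since $f_\alpha'(r)=(r^{\alpha-1}-1)/(\alpha-1)$, the optimality conditions in \eqref{eq:U} give
\[
\theta_R(x)_a=\lambda_a\psi(x_a-K(x)).
\]
From $\psi(w^{1-\alpha}z)=\psi(z)/w$ we get $K(w^{1-\alpha}x)=w^{1-\alpha}k_w(x)$. Implicit differentiation, first in $x_a$ and then in $w$, yields
\begin{equation}\label{eq:dK}
\partial_aK(w^{1-\alpha}x)=\frac{\lambda_a\psi'(x_a-k_w)}{\sum_{a'}\lambda_{a'}\psi'(x_{a'}-k_w)}=\frac d{dw}\big[\lambda_a\psi(x_a-k_w)\big].
\end{equation}
When $\alpha=2$, we exclude the finitely many $w$ for which $k_w$ equals some $x_a$. The last bracket is continuous in $w$ and lies in $[0,w]$. Integrating \eqref{eq:dK} over $(0,1)$ therefore gives \eqref{eq:mix}.

\subsubsection{(iii) implies (i)}

By \eqref{eq:avg} and \eqref{eq:mix}, the average response is $\E\nabla K(Bx)$. By Khinchine's theorem, $B$ has the law of $ZV$ with $Z>0$. Since $\nabla K\in\Delta$ is bounded, we may integrate first in $V$:
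\[
\bar G(x)=\E\int_0^1x\cdot\nabla K(tZx)\,dt=\E\,\frac{K(Zx)-K(0)}Z .
\]
This function is convex, so $R^\beta$ is harmless.

\subsubsection{(ii) implies (iii)}

Let $\lambda=(1-\eta,\eta)$ and $x=(0,z)$. As a function of the probability $q\in(0,1)$ of the second action, the receiver's objective has derivative $z-D_\eta(q)$, where
\[
D_\eta(q)=f_\alpha'\Big(\frac q\eta\Big)-f_\alpha'\Big(\frac{1-q}{1-\eta}\Big)
\]
is strictly increasing. Thus $\theta_R(0,z)_2>q$ if and only if $z>D_\eta(q)$, and so
\[
\theta_R(0,z)_2=\Prob(z>D_\eta(V)).
\]
As $\eta\to0$, for each $q\in(0,1)$,
\[
\frac{D_\eta(q)}{s_\eta}\longrightarrow
\begin{cases}
(1-q)^{\alpha-1}&\text{if }\alpha<1,\text{ with }s_\eta=1/(1-\alpha),\\
1&\text{if }\alpha=1,\text{ with }s_\eta=\log(1/\eta),\\
q^{\alpha-1}&\text{if }\alpha>1,\text{ with }s_\eta=\eta^{1-\alpha}/(\alpha-1).
\end{cases}
\]
In all cases $D_\eta(V)/s_\eta$ converges in law to $V^{\alpha-1}$. Hence, for every $t>0$ such that $1/t$ is not an atom of $B$,
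\[
\frac{\bar G(0,s_\eta t)}{s_\eta}=t\,\Prob\Big(\beta t>\frac{D_\eta(V)}{s_\eta}\Big)\longrightarrow t\,\Prob(B>1/t).
\]
By (ii) and Lemma \ref{lem:convex}, the left-hand side is convex in $t$. Finite convex functions on an open interval that have a finite limit on a dense subset converge everywhere to a finite convex function \cite[Theorem 10.8]{Rockafellar}. Call this limit $F$.

The monotone function $y\mapsto\Prob(B>y)$ agrees with the continuous function $yF(1/y)$ on a dense subset of $(0,\infty)$, hence everywhere. The latter is convex, being the perspective of a convex function. Thus the survival function of $B$ is convex on $(0,\infty)$. Since $B>0$, this is (iii). \qed

\subsubsection{The case of Fr\'echet errors}\label{sec:frechetproof}

Let $\alpha=1-1/\gamma<1$. Up to a common scale, independent Fr\'echet errors of index $\gamma$ satisfy $\Prob(\xi_a\le z)=\exp(-\lambda_a\psi(-z))$ for some $\lambda$ of full support. Action $a$ is then chosen with probability
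\[
\int_{\max_{a'}x_{a'}}^\infty\lambda_a\psi'(x_a-k)\,e^{-\sum_{a'}\lambda_{a'}\psi(x_{a'}-k)}\,dk=\int_0^\infty\partial_aK(w^{1-\alpha}x)\,e^{-w}\,dw,
\]
by the substitution $k=k_w$ and \eqref{eq:dK}. If $\Gamma$ has density $ye^{-y}$, then $\Gamma V$ is exponential. By \eqref{eq:mix}, this response is therefore that of $R^\beta$ with $\beta=\Gamma^{1-\alpha}$. Here $\Prob(B>y)=\exp(-y^\gamma)$, which is convex if and only if $\gamma\le1$. This proves the claim of Section \ref{sec:frechet}.

\subsection{Proof of Theorem \ref{thm:rate}}

For $t>0$ we have $t(1-p(t))=\Reg(0,t)$. By Corollary \ref{cor:barrier}, this is nondecreasing, and it is positive since $p(0)<1$. So it has a limit $\rho\in(0,\infty]$.

The function $p$ is nondecreasing. Comparison with a fixed strategy $(1-q,q)$ in \eqref{eq:U} gives $p(-t)\le q+R(1-q,q)/t$ for all $q\in(0,1)$, so $p(-t)\to0$ as $t\to\infty$.

Parametrize posteriors by $z=2\nu(s_2)-1\in[-1,1]$. The sender maximizes $\E\,p(z/\eps)$ subject to $\E z=2m-1$.

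\subsubsection{Lower bound on the value}

Assume $\rho<\infty$, and use the posteriors $-1$ and $z=\sqrt{\rho\eps}$. The second has probability $2m/(1+z)$, and $p(z/\eps)\ge1-\rho\eps/z=1-z$. Hence, for small $\eps$,
\[
\hat W^\eps(\mu)\ge2m\,\frac{1-z}{1+z}\ge2m-4m\sqrt{\rho\eps}.
\]

\subsubsection{Upper bound on the value}

Fix $0<\rho_1<\rho_2<\rho$, and choose $T>0$ such that $t(1-p(t))\ge\rho_2$ for $t\ge T$. Set
\[
\delta=\frac{1-p(T)}2>0,\qquad n_\eps=p(-\delta/\eps),\qquad l_\eps=1-2\sqrt{\rho_1\eps},
\]
and let $L(z)=l_\eps+(l_\eps-n_\eps)z$. The slope of $L$ is at most $1$ and tends to $1$. For small $\eps$, we check that $p(z/\eps)\le L(z)$ on $[-1,1]$.
\begin{itemize}
\item On $[-1,-\delta]$, we have $p(z/\eps)\le n_\eps=L(-1)\le L(z)$.
\item On $[-\delta,T\eps]$, we have $p(z/\eps)\le1-2\delta\le l_\eps-\delta\le L(z)$.
\item On $[T\eps,1]$, we have
\[
L(z)-p(z/\eps)\ge(l_\eps-n_\eps)z+\frac{\rho_2\eps}z-2\sqrt{\rho_1\eps}.
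\]
By the arithmetic--geometric mean inequality, this is nonnegative as soon as $(l_\eps-n_\eps)\rho_2\ge\rho_1$.
\end{itemize}
It follows that
\[
\hat W^\eps(\mu)\le L(2m-1)=2m-4m\sqrt{\rho_1\eps}+(1-2m)n_\eps .
\]
The last term is zero if $m=\frac12$, and is $o(\sqrt\eps)$ if $p(-t)=o(t^{-1/2})$. Letting $\eps\to0$ and then $\rho_1\uparrow\rho$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:upper}}

Let $v_a(\nu)=\sum_sv(s,a)\nu(s)$ and $d_a(\nu)=\max_{a'}x_{a'}(\nu)-x_a(\nu)$. At every $\nu$, the mean of $d_a(\nu)$ under the receiver's response is at most $\eps\bar\rho$.

Since $\hat W$ is concave and $\mu$ has full support, there is an affine function $P\ge\hat W\ge W$ with $P(\mu)=\hat W(\mu)$. We have $v_a\le P$ wherever $d_a=0$. The simplex is covered by finitely many polytopes, on each of which one action is optimal, and $v_a-P$ and $d_a$ are affine on each of them. Considering their vertices gives a constant $C_1\ge0$ such that $v_a-P\le C_1d_a$ everywhere, for all $a$. Hence $W^\eps\le P+C_1\bar\rho\eps$, which gives the first inequality.

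For the second, let $\sum_i\pi_i\delta_{\nu_i}$ be a finitely supported optimal signal for the rational problem. Let $a_i$ be a sender-preferred best response at $\nu_i$ that beats all other actions by at least $\iota>0$ at some belief $\tilde\nu_i$. Set
\[
\nu_i'=(1-\sqrt\eps)\nu_i+\sqrt\eps\,\tilde\nu_i .
\]
At $\nu_i'$, action $a_i$ leads by at least $\iota\sqrt\eps$, so another action is played with probability at most $\bar\rho\sqrt\eps/\iota$. Thus $W^\eps(\nu_i')\ge W(\nu_i)-O(\sqrt\eps)$.

With $N=1+\sqrt\eps/\min_s\mu(s)$, we have $\sum_i\pi_i\nu_i'\le N\mu$ coordinatewise. Give $\nu_i'$ the probability $\pi_i/N$, and assign the rest of $\mu$, which has mass $1-1/N=O(\sqrt\eps)$, to one more message. This signal yields at least $\hat W(\mu)-O(\sqrt\eps)$. \qed

\subsection{Proof of Proposition \ref{prop:dim}}

We use the notation of the proof of Theorem \ref{thm:f}. Let $r_a=A\theta(x)_a=g(y_a)$, so that $h(r_a)=1/(b-y_a)$.

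At $x=te_1$ with $t>0$, we have $r_1\ge1\ge r_a$ for $a\ne1$. So $y_1\ge0$ and $y_a\ge-t$. By \eqref{eq:h}, $r_a\ge bh(r_a)\ge b/(b+t)$. Hence $\Reg(te_1)\ge(1-1/A)\,tb/(b+t)$, and letting $t\to\infty$ gives $\bar\rho\ge b(A-1)/A$.

At $x=(t,t,0,\dots,0)$, we have $y_a<b-t$ for $a\ge3$, so $\theta(x)_2\to\frac12$ as $t\to\infty$. Now lower $x_2$ by $4b/A$. At the new point $y_2=y_1-4b/A<b-4b/A$, so \eqref{eq:h} gives
\[
h(r_2)<\frac A{4b}\le h(A/4).
\]
The probability of the second action is thus below $\frac14$. The response has moved by at least $\frac12-o(1)$ in $\ell^1$, so $\Lambda\ge A/(8b)$. The first claim follows.

For \eqref{eq:avglogit}, we have $\bar\rho\le\log A$. The derivative of the logit response $q$ in a direction $d$ has $\ell^1$ norm $\sum_aq_a|d_a-q\cdot d|\le|d|_\infty$. Hence $\Lambda\le\int_0^1t\,dt=\frac12$. \qed

\subsection{Proof of Proposition \ref{prop:logit}}

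Let $a$ be a best action at $x$, and let $z_{a'}=x_a-x_{a'}$. The inequality $\Reg(x)\le\omega$ is equivalent to
\[
\sum_{a'\ne a}\lambda_{a'}(z_{a'}-\omega)e^{-z_{a'}}\le\omega\lambda_a .
\]
It holds because $(z-\omega)e^{-z}\le e^{-\omega-1}$ and $(1-\lambda_*)e^{-\omega-1}=\omega\lambda_*$. Thus $G$ lies between the convex function $\max_ax_a$ and the same function minus $\omega$. By Jensen's inequality, no signal costs the receiver more than $\omega$.

Conversely, let an action $a$ of weight $\lambda_*$ pay $0$, and let all other actions pay $-z$. The state is $z=\omega+1$ with probability $1-\eta$, and $z=\eta^{-2}$ with probability $\eta$. The sender gains $1$ if $a$ is not played and $0$ otherwise. At the posterior mean $z$, her payoff is
\[
q(z)=\Big(1+\frac{\lambda_*e^z}{1-\lambda_*}\Big)^{-1},
\]
and the receiver's payoff is $-zq(z)$.

The function $q$ is decreasing, strictly concave up to one point and strictly convex after it. The slope of its chord over $[\omega+1,\eta^{-2}]$ tends to $0$, so it exceeds $q'(\omega+1)$ for small $\eta$. Then $q$ lies strictly below this chord inside the interval, and full revelation is the unique optimal signal.

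Since $(\omega+1)q(\omega+1)=\omega$, the receiver's payoff under full revelation tends to $-\omega$ as $\eta\to0$. Under silence the mean of $z$ is at least $1/\eta$, so his payoff tends to $0$. \qed

\end{document}
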